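\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\tr}{tr}

\title{The price of learning in full-information $H_\infty$ control of It\^o systems is $\frac1\pi\ln p+O(1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-free $H_\infty$ control is studied for a linear It\^o system with $p$ disturbance channels that can be measured but cannot be chosen by the designer. Attenuation is counted from time zero, so it includes the whole learning process. The weights are positive definite, and the state, the disturbance and the Brownian motion are measured exactly and continuously. One randomized controller, which knows none of the system matrices, is shown to attain the level $(\frac1\pi\ln p+3)\gamma^*+\varepsilon$ on every mean square stabilizable and accessible system. Here $\gamma^*$ is the optimal model-based level, $\varepsilon>0$ is chosen freely, and the disturbance is independent of the controller's randomization. No initial stabilizing gain and no excitation of the disturbance are needed. Conversely, no controller can guarantee a factor below $\frac1\pi(\ln p-1)$ in all state and input dimensions, even without noise and with only the disturbance matrix unknown. In that special case, a factor $O(\ln p)$ is attainable without measuring the disturbance. The constant $1/\pi$ comes from the norm of triangular truncation.
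\end{abstract}

\section{Introduction}

Reinforcement learning (RL) makes it possible to solve Riccati equations from trajectories in place of a model. Off-policy methods do so from data generated by inputs other than the policies being evaluated. They were developed for optimal control in \cite{JJ} and for $H_\infty$ control in \cite{LWH}. Guo, Jiang and Zhang \cite{GJZ} extended them to It\^o systems with state-dependent noise, and proved local convergence and robustness of a simultaneous policy update. Related stochastic algorithms appear in \cite{SJ,Wang}.

One motive given in \cite{GJZ} for the off-policy approach is that a real disturbance is not at the designer's disposal. Yet their convergence theorem needs a rank condition on the recorded disturbance, which fails as long as one disturbance direction stays silent. The theorem also concerns only the gain obtained at the end of learning, whereas the $H_\infty$ norm is a worst case over all disturbances from time zero. This leaves a basic question. What attenuation level can a learning controller guarantee, compared with a controller that knows the model?

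Gains that include the learning transient are the subject of minimax adaptive control \cite{DB,Vin}. Rantzer \cite{Ran} bounds the gain for a finite set of models by matrix inequalities, and Ho \cite{Ho} solves a scalar peak-gain problem. In discrete time the cost of learning can be exponential in the state dimension \cite{CH,GCHM}. These works treat unknown dynamics under an unmeasured disturbance, a different problem that is not settled here. Ratios to the model-based optimum were studied for quadratic costs in \cite{LD,FJ}. To our knowledge, the corresponding $H_\infty$ ratio has not been determined, or even bounded independently of the plant.

This paper determines that ratio up to an additive constant, under exact continuous measurements and positive definite weights. The contributions are as follows.

1) We construct a controller that measures the state, the disturbance and the Brownian motion, and knows none of the four system matrices. It attains the level $(\frac1\pi\ln p+3)\gamma^*+\varepsilon$ on every stabilizable and accessible plant, for disturbances independent of its exploration signal (Theorem~\ref{th:free}). Its main device is a reset: whenever a new disturbance direction appears, the state accumulated so far is handed to the linear quadratic (LQ) regulator.

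2) We prove that no learning controller can guarantee a factor below $\frac1\pi(\ln p-1)$ in all dimensions (Theorem~\ref{th:low}). The price of learning is therefore $\frac1\pi\ln p+O(1)$, and it exceeds one already for $p=3$. Without accessibility it is infinite for $p=2$ (Proposition~\ref{pr:acc}).

3) For a known stabilizable pair $(A,B)$ without noise, we give one controller that measures only the state and is within a factor $4\ln p+10$ of optimal for all disturbance matrices simultaneously (Theorem~\ref{th:unm}). This order is also optimal.

Several tools are borrowed. The operator view of causality is that of \cite{Arv,FF}, and the splitting of the cost in Lemma~\ref{le:split} is familiar from regret-optimal control \cite{SGLH}. The logarithmic growth of triangular truncation and its constant are classical \cite{KP,ACN}. What is new is the reduction of learning to triangular truncation, in both directions.

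Section 2 formulates the problem. Section 3 treats an unknown disturbance matrix, and Section 4 removes all model knowledge. Section 5 proves optimality, Section 6 treats unmeasured disturbances, and Section 7 concludes.

\emph{Notations:} $|\cdot|$ is the Euclidean norm. For a process, $\|y\|^2=\Ex\int_0^\infty|y|^2\dd t$. For a matrix or an operator, $\|\cdot\|$ is the induced norm, and $\|\cdot\|_F$ is the Frobenius norm. $S^\dagger$ and $\Ran S$ are the pseudoinverse and the range of $S$. Multiplication by the indicator of a possibly random interval $I$ is written $\one_I$.

\section{Problem formulation and preliminaries}

\subsection{Problem formulation}

Consider the system
\begin{equation}\label{sys}
\dd x=(Ax+Bu+Ev)\,\dd t+A_1x\,\dd W,\qquad z=\begin{bmatrix}x\\u\end{bmatrix},
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $v\in\R^p$, and $x(0)=x_0$ is deterministic. Any known positive definite weights on $x$ and $u$ reduce to this output by a change of coordinates. The process $W$ is a scalar Brownian motion with augmented filtration $\{\mathcal F_t\}$. As in \cite{GJZ}, a \emph{disturbance} is an $\{\mathcal F_t\}$-progressive process $v$ with $\|v\|<\infty$.

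The plant is \emph{stabilizable} if some feedback $u=-Kx$ makes it mean square stable when $v=0$. It is \emph{accessible} if $\R^n$ is the only subspace that contains $\Ran B$ and is invariant under $A$ and $A_1$. Controllability of $(A,B)$ implies accessibility. For a stabilizable plant, the model-based level is
\[
\gamma^*(E)=\inf_{K\text{ stabilizing}}\ \sup_{v\ne0}\frac{\|z\|}{\|v\|}\qquad(x_0=0).
\]

A \emph{learning controller} is a measurable rule that computes $u(t)$ from the records of $x$, $v$ and $W$ on $[0,t]$ and from a random seed independent of $W$. For the plants under consideration, the closed loop must have a unique solution on every bounded time interval. Expectations include the seed. Stochastic integrals and covariations can be computed from the records pathwise \cite{Kar}.

\begin{problem}\label{prob}
Determine the \emph{price of learning} $\rho_p$, the infimum of the numbers $\rho$ with the following property. For all $n$, $m$ and $\varepsilon>0$, there is one learning controller such that, on every stabilizable and accessible plant \eqref{sys},
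\begin{itemize}
\item[(i)] $\Ex|x(t)|^2\to0$ for $v=0$ and every $x_0$;
\item[(ii)] $\|z\|\le(\rho\,\gamma^*(E)+\varepsilon)\|v\|$ for $x_0=0$ and every disturbance $v$.
\end{itemize}
\end{problem}

There is no additive constant in (ii) that could absorb the cost of learning.

\subsection{Preliminaries}

Throughout this subsection the plant is stabilizable. For $S\succeq0$ define
\[
\mathscr R(P,S)=A^\top P+PA+A_1^\top PA_1+I-PBB^\top P+PSP .
\]
The stochastic bounded real lemma, after completing the square in $K$, reads as follows.

\begin{lemma}[\cite{HP}]\label{le:brl}
For $\gamma>0$, one has $\gamma^*(E)<\gamma$ if and only if $\mathscr R(P,\gamma^{-2}EE^\top)\prec0$ for some $P\succ0$.
\end{lemma}

Hence we may write $\gamma^*(E)^2=g(EE^\top)$, where $g$ is defined on the positive semidefinite cone.

\begin{lemma}\label{le:g}
The function $g$ is positively homogeneous, monotone, convex and continuous. The set $\{g\le1\}$ is compact.
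\end{lemma}

\begin{proof}
Homogeneity and monotonicity follow from Lemma~\ref{le:brl}. With $Y=P^{-1}$, the inequality $\mathscr R(P,S)\prec0$ becomes
\[
AY+YA^\top+(A_1Y)^\top Y^{-1}(A_1Y)+Y^2-BB^\top+S\prec0 .
\]
Its left side is matrix convex in $(Y,S)$. So $\{g<1\}$ is convex and $g$ is sublinear. It follows that $g(S)\le g(S')+\|S-S'\|g(I)$, which gives continuity. Since $(Y+A)(Y+A)^\top\succeq0$, the displayed inequality also implies $S\prec AA^\top+BB^\top$.
\end{proof}

Enumerate the rational positive definite matrices. For $g(S)\le\frac12$, let $P(S)$ be the first of them with $\mathscr R(P,S)\prec0$. This choice is Borel in $(A,A_1,B,S)$. For a fixed plant it takes finitely many values, by compactness.

Let $X\succ0$ be the stabilizing solution of the LQ equation $\mathscr R(X,0)=0$; see \cite{DMS}. Write
\begin{equation}\label{w}
u=-B^\top Xx+w,\qquad f=Ev .
\end{equation}
For $x_0=0$ we have $z=\mathscr Nw+\mathscr Gf$. Here $\mathscr N$ and $\mathscr G$ are bounded operators on the spaces of square integrable processes that are progressive for the filtration of $W$ and the seed. They do not depend on $E$. Put $\mathscr F=\mathscr N^*\mathscr G$ and $\mathscr J=(I-\mathscr N\mathscr N^*)\mathscr G$.

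\begin{lemma}\label{le:split}
The operator $\mathscr N$ is an isometry, and for $x_0=0$,
\begin{equation}\label{split}
\|z\|^2=\|w+\mathscr Ff\|^2+\|\mathscr Jf\|^2 .
\end{equation}
If $f$ vanishes after a stopping time $\tau$, then so does $\mathscr Ff$.
\end{lemma}

\begin{proof}
It\^o's formula for $x^\top Xx$ gives
\[
\|z\|^2=\|w\|^2+2\,\Ex\int_0^\infty x^\top Xf\,\dd t .
\]
Taking $f=0$ shows that $\mathscr N$ is an isometry, and \eqref{split} is the resulting orthogonal decomposition. The cross terms give
\[
\langle w,\mathscr Ff\rangle=\Ex\int_0^\infty(x^w)^\top Xf\,\dd t ,
\]
where $x^w$ is the response to $w$ alone. If $w$ vanishes on $[0,\tau]$, then so does $x^w$, and the right side is zero.
\end{proof}

Let $a_j=4^{-j}\binom{2j}{j}$ and $\ell_N=\sum_{j=0}^{N-1}a_j^2$. Since $a_j^2\le1/(\pi j)$ for $j\ge1$,
\begin{equation}\label{ell}
1\le\ell_N\le\tfrac43+\tfrac1\pi\ln N .
\end{equation}
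The next lemma is classical (see \cite{ACN}). We include a proof, which uses Landau's kernel \cite{Lan}.

\begin{lemma}\label{le:tri}
Let $T$ be a bounded operator between Hilbert spaces. Let each space be split by mutually orthogonal projections $\Delta_0,\dots,\Delta_N$ that sum to the identity. Then
$\big\|\sum_{j<k}\Delta_jT\Delta_k\big\|\le\ell_N\|T\|$.
\end{lemma}

\begin{proof}
Complexify the spaces, and put $D_\theta=\sum_ke^{\mathrm ik\theta}\Delta_k$ and $\kappa(s)=s\big(\sum_{j<N}a_js^j\big)^2$. The $a_j$ are the Taylor coefficients of $(1-s)^{-1/2}$. So the coefficients of $s,\dots,s^N$ in $\kappa$ equal one, and
\[
\sum_{j<k}\Delta_jT\Delta_k=\frac1{2\pi}\int_0^{2\pi}\kappa(e^{\mathrm i\theta})\,D_\theta TD_\theta^*\,\dd\theta .
\]
Each $D_\theta$ is unitary, and the mean of $|\kappa|$ on the circle is $\ell_N$ by Parseval's identity.
\end{proof}

\section{Reset algorithm for an unknown disturbance matrix}

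In this section $A$, $A_1$ and $B$ are known, and $E$ is not.

\subsection{Reset algorithm}

The disturbance directions seen by time $t$ form the subspace
\[
V(t)=\Ran\int_0^tvv^\top\dd s .
\]
It is nondecreasing and left continuous in $t$. Let $\tau_1,\dots,\tau_p$ be its successive jump times, with the value $\infty$ for jumps that do not occur. Put $\tau_0=0$, $\tau_{p+1}=\infty$ and $I_k=(\tau_k,\tau_{k+1}]$.

The filtration is right continuous, so the $\tau_k$ are stopping times. For the same reason, the orthogonal projector $\Pi_k$ onto the constant value of $V(t)$ on $I_k$ is $\mathcal F_{\tau_k}$-measurable. Almost everywhere, $v=0$ on $I_0$ and $v=\Pi_kv$ on $I_k$.

The past of $f=Ev$ can be read from \eqref{sys}. Thus at every $t\in I_k$ the controller knows
\begin{equation}\label{EPi}
E\Pi_k=\Big(\int_0^tfv^\top\dd s\Big)\Big(\int_0^tvv^\top\dd s\Big)^\dagger .
\end{equation}

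For a stopping time $\sigma$ and an $\mathcal F_\sigma$-measurable $S$ with $g(S)\le\frac12$, the \emph{reset law} with data $(\sigma,S)$ is
\begin{equation}\label{reset}
\begin{aligned}
\dd\xi&=\big[(A-BB^\top P(S))\xi+f\big]\dd t+A_1\xi\,\dd W,\qquad\xi(\sigma)=0,\\
u&=-B^\top P(S)\,\xi-B^\top X(x-\xi).
\end{aligned}
\end{equation}
The $H_\infty$ gain acts on the part $\xi$ of the state that was created after $\sigma$. The LQ gain acts on the rest.

\begin{algorithm}[Reset algorithm]\label{al:reset}\mbox{}
\begin{enumerate}
\item On $I_0$ apply $u=-B^\top Xx$.
\item On $I_k$, $k\ge1$, compute $E\Pi_k$ from \eqref{EPi} and set
\[
S_k=\frac{E\Pi_kE^\top}{2g(E\Pi_kE^\top)},
\]
with $S_k=0$ if $E\Pi_k=0$.
\item Apply the reset law with data $(\tau_k,S_k)$ until $V(t)$ grows again.
\end{enumerate}
\end{algorithm}

\subsection{Attenuation analysis}

We separate the error made within one interval from the effect of later disturbances on earlier intervals.

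\begin{lemma}\label{le:two}
\emph{(i)} Suppose the reset law with data $(\sigma,S)$ is used on an interval $I=(\sigma,\tau]$ between stopping times, and $f\in\Ran S$ on $I$. Then $w$ in \eqref{w} satisfies
\[
\big\|\one_I\big(w+\mathscr F\one_If\big)\big\|^2\le\Ex\int_If^\top S^\dagger f\,\dd t .
\]
\emph{(ii)} For all stopping times $0\le\sigma_1\le\dots\le\sigma_{N+1}=\infty$, every matrix $E$ and every $v$,
\[
\Big\|\sum_{k=1}^N\one_{[0,\sigma_k]}\,\mathscr F\,\one_{(\sigma_k,\sigma_{k+1}]}Ev\Big\|\le\ell_N\gamma^*(E)\|v\|,
\qquad\|\mathscr JEv\|\le\gamma^*(E)\|v\| .
\]
\end{lemma}

\begin{proof}
(i) Write $P=P(S)$. Set $\xi=0$ before $\sigma$, and continue $\xi$ after $\tau$ with zero forcing. Then $\hat z=(\xi,-B^\top P\xi)$ is a trajectory of the plant with forcing $\one_If$. We have $\mathscr R(P,S)\prec0$, and on $I$,
\[
2\xi^\top Pf-\xi^\top PSP\xi\le f^\top S^\dagger f .
\]
So It\^o's formula for $\xi^\top P\xi$ gives $\|\hat z\|^2\le\Ex\int_If^\top S^\dagger f\,\dd t$. In the coordinates \eqref{w}, this trajectory has input $\hat w=B^\top(X-P)\xi$, which equals $w$ on $I$. By \eqref{split}, $\|\hat w+\mathscr F\one_If\|\le\|\hat z\|$. Restricting to $I$ proves the claim.

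(ii) Let $\gamma>\gamma^*(E)$, and take a stabilizing feedback with attenuation below $\gamma$. It produces $w=\mathscr Lv$, where $\mathscr L$ is bounded, linear and causal. By \eqref{split},
\[
\|\mathscr L+\mathscr FE\|\le\gamma,\qquad\|\mathscr JE\|\le\gamma .
\]
Put $\Delta_0=\one_{[0,\sigma_1]}$ and $\Delta_k=\one_{(\sigma_k,\sigma_{k+1}]}$. These are orthogonal projections on progressive processes. Causality gives $\Delta_j\mathscr L\Delta_k=0$ for $j<k$. Hence the operator to be estimated equals $\sum_{j<k}\Delta_j(\mathscr L+\mathscr FE)\Delta_k$. Apply Lemma~\ref{le:tri} and let $\gamma\downarrow\gamma^*(E)$.
\end{proof}

Part (ii) holds for every choice of stopping times. It may therefore be used with times determined by $v$ itself.

\begin{theorem}\label{th:reset}
Let the plant be stabilizable, with $A$, $A_1$, $B$ known and $x$, $v$, $W$ measured. For every $E$, every $x_0$ and every disturbance $v$, Algorithm~\ref{al:reset} gives
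\[
\|z\|\le\big(\tfrac1\pi\ln p+3\big)\gamma^*(E)\|v\|+(x_0^\top Xx_0)^{1/2}.
\]
\end{theorem}

\begin{proof}
The input $w$ is a functional of $(v,Ev,W)$, so the closed loop has a unique solution. The initial state adds the free LQ response, whose norm is $(x_0^\top Xx_0)^{1/2}$. Assume from now on that $x_0=0$.

Since $w=f=0$ on $I_0$, the last statement of Lemma~\ref{le:split} gives
\begin{equation}\label{dec}
w+\mathscr Ff=\sum_{k=1}^p\one_{I_k}\big(w+\mathscr F\one_{I_k}f\big)+\sum_{k=1}^p\one_{[0,\tau_k]}\mathscr F\one_{I_k}f .
\end{equation}
On $I_k$ we have $f=E\Pi_kv\in\Ran S_k$. By monotonicity of $g$,
\[
f^\top S_k^\dagger f\le2g(E\Pi_kE^\top)|v|^2\le2\gamma^*(E)^2|v|^2 .
\]
The terms of the first sum in \eqref{dec} have disjoint supports. By Lemma~\ref{le:two}(i), that sum has norm at most $\sqrt2\,\gamma^*(E)\|v\|$. Lemma~\ref{le:two}(ii) bounds the second sum and $\mathscr Jf$. Thus \eqref{split} yields
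\[
\|z\|\le\big(1+(\sqrt2+\ell_p)^2\big)^{1/2}\gamma^*(E)\|v\| .
\]
The inequality $\sqrt{1+y^2}\le y+1/(2y)$ and \eqref{ell} bound this factor by $\frac1\pi\ln p+3$.
\end{proof}

\begin{remark}
The number $2$ in $S_k$ may be replaced by any number in $(1,2]$, with the corresponding change in the domain of $P(S)$. The feedback $-B^\top P(S_k)$ in use after the last reset is then as close to optimal as desired for the directions that have appeared.
\end{remark}

\section{Model-free algorithm}

Now $A$, $A_1$, $B$ and $E$ are all unknown. The records determine the two signals
\begin{equation}\label{sig}
A_1x=\frac{\dd}{\dd t}\langle x,W\rangle,\qquad
Ax+Bu+Ev=\frac{\dd}{\dd t}\Big(x-\int_0^tA_1x\,\dd W\Big).
\end{equation}
We use a rank condition that asks for no excitation of $v$:
\begin{equation}\label{rank}
\alpha^\top x+\beta^\top u+\lambda^\top v=0\ \text{ a.e. on }[0,t]\quad\Longrightarrow\quad\alpha=0,\ \beta=0 .
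\end{equation}
It can be checked on the Gram matrix of the data, and once true it stays true. Under \eqref{rank}, least squares applied to \eqref{sig} returns $A_1$, $A$, $B$ and the restriction of $E$ to $V(t)$ exactly. Indeed, each row of the difference of two exact fits gives a relation of the form in \eqref{rank}.

We enforce \eqref{rank} with an exploration signal whose energy is a small fraction of the energy already received. Put
\[
a(t)^2=|x_0|^2+\int_0^t|v|^2\dd s,\qquad\tau=\inf\{t:a(t)>0\}.
\]
Let $\{\phi_j\}_{j\ge1}$ be an orthonormal basis of $L^2(0,1;\R^m)$. The seed consists of independent variables $\omega_{lj}$, uniform on $[-1,1]$. On $J_l=(\tau+2^{-l},\tau+2^{1-l}]$, $l\ge1$, define
\begin{equation}\label{dither}
e(t)=\varepsilon\,a(\tau+2^{-l})\sum_{j\ge1}2^{-j}\omega_{lj}\,\phi_j\big(2^l(t-\tau)-1\big),
\end{equation}
and set $e=0$ elsewhere. This signal is causal, and
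\begin{equation}\label{esmall}
\|e\|\le\varepsilon(|x_0|+\|v\|).
\end{equation}

\begin{lemma}\label{le:exc}
Let the plant be accessible. Let $u=-Kx+w^0+e$, where $K$ is constant and $w^0$ is $\{\mathcal F_t\}$-progressive and square integrable. Then, almost surely, \eqref{rank} holds for every $t>\tau$.
\end{lemma}

The proof is given in Appendix A.

\begin{algorithm}[Model-free reset algorithm]\label{al:free}
At time $t$:
\begin{enumerate}
\item If \eqref{rank} fails, apply $u(t)=e(t)$.
\item Otherwise, obtain $A$, $A_1$, $B$ and $E|_{V(t)}$ from \eqref{sig}. Compute the input of Algorithm~\ref{al:reset} from these matrices and the records of $v$ and $W$. Apply that input plus $e(t)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:free}
Let $x$, $v$ and $W$ be measured. On every stabilizable and accessible plant, for every $x_0$ and every disturbance $v$, Algorithm~\ref{al:free} has a unique closed-loop solution. It satisfies $\Ex|x(t)|^2\to0$ and
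\[
\|z\|\le\Big[\big(\tfrac1\pi\ln p+3\big)\gamma^*(E)+\varepsilon\Big]\|v\|+(x_0^\top Xx_0)^{1/2}+\varepsilon|x_0| .
\]
\end{theorem}

\begin{proof}
Let $w^0$ be the input $w$ that Algorithm~\ref{al:reset} generates with the true matrices. It depends only on $v$ and $W$. Consider the trajectory under
\begin{equation}\label{nom}
u=-B^\top Xx+w^0+e .
\end{equation}
Before $\tau$ all its signals vanish. After $\tau$ it satisfies \eqref{rank} by Lemma~\ref{le:exc}, so the fitted matrices are exact. Hence this trajectory solves the closed loop of Algorithm~\ref{al:free}.

Conversely, take any solution. As long as \eqref{rank} fails, it is the trajectory under $u=e$. By Lemma~\ref{le:exc} with $K=0$ and $w^0=0$, this cannot last beyond $\tau$. From then on the fitted matrices are exact, and the solution obeys \eqref{nom}.

The output under \eqref{nom} is that of Algorithm~\ref{al:reset} plus $\mathscr Ne$. Since $\mathscr N$ is an isometry, the bound follows from Theorem~\ref{th:reset} and \eqref{esmall}. Finally, \eqref{nom} is a mean square stable system driven by square integrable inputs, so $\Ex|x(t)|^2\to0$.
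\end{proof}

\begin{remark}
On plants with $A_1=0$, Algorithm~\ref{al:free} does not need $W$. For $A_1\ne0$, measuring $W$ is an assumption beyond the data used in \cite{GJZ}. Without it, the drifts $A$ and $A+cA_1$ give equivalent laws of $x$ on bounded intervals when $v=0$, by Girsanov's theorem. Exact identification is then impossible.
\end{remark}

\begin{remark}
In Theorem~\ref{th:free} the disturbance may depend on $W$ in any causal way, but not on the seed. Algorithm~\ref{al:reset} has no seed, so Theorem~\ref{th:reset} also covers square integrable disturbances generated by feedback from the state.
\end{remark}

\section{Optimality analysis}

Let $t_p$ be the largest norm of the strictly upper triangular part of a real $p\times p$ matrix of norm at most one. We show that no learning controller can avoid the factor $t_p$.

\begin{theorem}\label{th:low}
Let $p\ge2$ and $0<c<t_p$. There are a controllable pair $(A,B)$, finitely many matrices $E_\sigma$ with $p$ columns, and a deterministic disturbance $v$, such that the following holds for $A_1=0$ and $x_0=0$.
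\begin{itemize}
\item[(i)] $\gamma^*(E_\sigma)<1$ for every $\sigma$.
\item[(ii)] Every learning controller has $\|z\|>c\|v\|$ for some $\sigma$, even if it knows $A$, $B$, $v$ and the family $\{E_\sigma\}$ in advance.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $H=(h_{ij})$ with $\|H\|<1$ and a unit vector $\nu$ such that
\begin{equation}\label{Hc}
\sum_{i=1}^{p-1}\Big(\sum_{j>i}h_{ij}\nu_j\Big)^2>c^2 .
\end{equation}

\emph{The plants.} For even $N$, let
\[
b(s)=\Big(\frac{2N-s}{2N+s}\Big)^N .
\]
This stable filter has $b(\infty)=1$ and acts unitarily on $L^2(\R)$. As $N\to\infty$, $b(\mathrm i\omega)\to e^{-\mathrm i\omega}$. By dominated convergence, $b^{-k}$ tends strongly to the advance by $k$ time units.

Let $\sigma\in\{-1,1\}^{p-1}$. For each $i<p$, form a chain of $p-i$ copies of $b$ with input $r_i$. For each $j>i$, add the signal $\sigma_ih_{ij}v_j$ after the $(j-i)$th copy. Call the output of the chain $u_i$, so that
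\begin{equation}\label{chain}
u_i=b^{p-i}r_i+\sigma_i\sum_{j>i}h_{ij}\,b^{p-j}v_j .
\end{equation}
With minimal realizations of the copies, the chains take the form
\[
\dot y=A_0y+B_0r+G_\sigma v,\qquad u=C_0y+r+D_\sigma v .
\]
Here $A_0$ is Hurwitz. The pair $(A_0,B_0)$ is controllable, because no pole cancels a zero. The $j$th columns of $G_\sigma$ and $D_\sigma$ depend only on $\sigma_1,\dots,\sigma_{j-1}$.

Now regard $u$ as the control, eliminate $r$, and put $x=\delta y$ with $\delta>0$. This gives \eqref{sys} with
\[
A=A_0-B_0C_0,\qquad B=\delta B_0,\qquad E_\sigma=\delta(G_\sigma-B_0D_\sigma).
\]
The pair $(A,B)$ is controllable and does not depend on $\sigma$.

\emph{Proof of (ii).} Take $v_j=\nu_j\one_{(j-1,j]}$, so that $\|v\|=1$. We may assume $\|z\|<\infty$ for every $\sigma$. Then almost surely $y$, $u$, and hence $r$, are square integrable. Extend them by zero to negative times. By \eqref{chain},
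\[
\int_\R u_i^2\,\dd t=\int_\R(r_i+\sigma_iq_i)^2\dd t,\qquad q_i=\sum_{j>i}h_{ij}\,b^{-(j-i)}v_j .
\]
On $[0,i]$ only the first $i$ disturbance channels are active. For a fixed seed and a fixed path of $W$, the closed loop on $[0,i]$ therefore does not depend on $\sigma_i$. Neither does $r_i$ on that interval. Keep only the integral over $(-\infty,i]$ and average over $\sigma$. The cross term vanishes, and
\[
2^{1-p}\sum_\sigma\|z\|^2\ge\sum_{i=1}^{p-1}\int_{-\infty}^iq_i^2\,\dd t .
\]
As $N\to\infty$, $q_i\to\big(\sum_{j>i}h_{ij}\nu_j\big)\one_{(i-1,i]}$ in $L^2(\R)$. By \eqref{Hc}, the right side exceeds $c^2$ for a large $N$, which we now fix. This choice does not depend on $\delta$ or on the controller.

\emph{Proof of (i).} A controller that knows $\sigma$ can apply $u=C_0y+D_\sigma v+r$ with the stable causal choice
\[
r_i=\sigma_i\sum_{j\le i}h_{ij}\,b^{i-j}v_j .
\]
The closed loop is internally stable, and $u_i=\sigma_i\sum_{j=1}^ph_{ij}b^{p-j}v_j$. Hence $\|u\|\le\|H\|\|v\|$ for every $v$. Also $\|x\|\le C\delta\|v\|$, with $C$ independent of $\delta$. For small $\delta$ the attenuation is below one for every $\sigma$.

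By the full-information theorem of \cite{DGKF}, if an internally stabilizing linear controller that measures $x$ and $v$ has attenuation below $\gamma$, then so does some stabilizing static state feedback. Its hypotheses hold because $(A,B)$ is controllable and $z=(x,u)$. Thus $\gamma^*(E_\sigma)<1$.
\end{proof}

We can now answer Problem~\ref{prob}.

\begin{theorem}\label{th:price}
For every $p\ge1$,
\[
\frac{\ln p-1}{\pi}\le\rho_p\le\frac{\ln p}{\pi}+3 .
\]
Moreover, $\rho_p\ge2/\sqrt3>1$ for $p\ge3$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:free}. The lower bound is trivial for $p=1$. For $p\ge2$, Theorem~\ref{th:low} gives $\rho_p\ge t_p$.

By Hilbert's inequality, the matrix with zero diagonal and $h_{ij}=1/(\pi(j-i))$ has norm at most one. Testing its upper triangular part on the constant unit vector gives
\[
t_p\ge\frac1{\pi p}\sum_{l=1}^{p-1}\frac{p-l}{l}=\frac1\pi\Big(\sum_{l=1}^p\frac1l-1\Big)\ge\frac{\ln p-1}\pi .
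\]
For the last claim take $h_{12}=h_{23}=\sqrt{2/3}$ and $h_{13}=-h_{22}=1/\sqrt3$, with all other entries zero. This matrix has norm one, and its strictly upper triangular part has norm $2/\sqrt3$.
\end{proof}

The following example shows that accessibility cannot be dropped from Theorem~\ref{th:free}.

\begin{proposition}\label{pr:acc}
For every $M>0$ there are two stabilizable plants with $n=p=2$, $m=1$, $A_1=0$ and $\gamma^*\le3$, such that every learning controller has $\sup_v\|z\|/\|v\|\ge M$ on one of them.
\end{proposition}

\begin{proof}
With $\delta=1/(M+2)$, consider
\[
\dot x_1=x_1+\delta u\pm\big[\delta(Mv_1-v_2)-2Mx_2\big],\qquad\dot x_2=-x_2+\delta v_1 .
\]
The variable $q_\pm=(x_1\mp Mx_2)/\delta$ satisfies $\dot q_\pm=q_\pm+u\mp v_2$. The feedback $u=-2q_\pm$ is stabilizing, with $\|u\|\le2\|v\|$ and $\|x\|\le\|v\|$. So $\gamma^*\le3$.

Let $v=(2e^t-1,M)$ on $[0,T]$ and $v=0$ afterwards. On $[0,T]$ we have $x_2=\delta(e^t-1)$, and the bracket vanishes. The two closed loops therefore agree up to $T$, and
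\[
q_-(T)-q_+(T)=2M(e^T-1).
\]
After $T$, $\frac{\dd}{\dd t}q_\pm^2\ge-u^2/2$. A finite cost thus requires $\int_T^\infty u^2\dd t\ge2q_\pm(T)^2$. So the mean of $\|z\|^2$ over the two plants is at least $2M^2(e^T-1)^2$, while $\|v\|^2\le2e^{2T}+M^2T$. Let $T\to\infty$.
\end{proof}

\section{Unmeasured disturbances}

Let $A_1=0$, let $(A,B)$ be known and stabilizable, and suppose that only $x$ is measured. The controller sees the past of $f=\dot x-Ax-Bu$. It cannot identify $E$, since it never learns how much disturbance energy produced $f$. We choose the matrix $S$ in the reset law by online gradient descent \cite{Zin}.

Call a \emph{stage} a maximal time interval on which $D=\Ran\int_0^tff^\top\dd s$ is constant and nonzero. Let $r=\dim D$. Among the matrices $S\succeq0$ with $\Ran S\subset D$ and $g(S)\le1$, let $S_0$ maximize the determinant on $D$, as in optimal design \cite{KW}. Within the stage, identify $D$ with $\R^r$ by coordinates in which $S_0=I$. Define
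\[
\mathcal M=\{M\in\R^{r\times r}:0\prec M\preceq2I,\ g(M^{-1})\le1\},\qquad
h(t)=\int_\sigma^tf^\top S_0^\dagger f\,\dd s ,
\]
where $\sigma$ is the start of the stage. The set $\mathcal M$ contains $I$. It is compact and convex, by Lemma~\ref{le:g} and the matrix convexity of inversion.

\begin{algorithm}[Reset algorithm without disturbance measurements]\label{al:unm}
Before the first stage apply $u=-B^\top Xx$. In each stage proceed as follows.
\begin{enumerate}
\item For $l\in\mathbb Z$, \emph{phase} $l$ consists of the times with $2^l<h(t)\le2^{l+1}$. Cut it into \emph{segments} on which $h$ increases by $\delta_l=2^l/r^3$. The last phase and its last segment may be incomplete.
\item Start each phase with $M=I$. On each segment apply the reset law from the start of that segment, with $S=\frac12M^{-1}$.
\item After a segment $J$, replace $M$ by the Frobenius projection onto $\mathcal M$ of
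\[
M-\frac2{r\delta_l}\int_Jff^\top\dd t .
\]
\end{enumerate}
\end{algorithm}

The phases accumulate at the start of a stage. The input is still well defined, because each phase starts afresh and $w$ depends only on the past of $f$.

\begin{theorem}\label{th:unm}
Let $A_1=0$, let $(A,B)$ be known and stabilizable, and let only $x$ be measured. For every $p$, every $E\in\R^{n\times p}$, every $x_0$ and every $v\in L^2$, Algorithm~\ref{al:unm} gives
\[
\|z\|\le(4\ln p+10)\,\gamma^*(E)\|v\|+(x_0^\top Xx_0)^{1/2}.
\]
\end{theorem}

The proof is given in Appendix B. The controller does not need to know $p$. By Theorem~\ref{th:low}, the order $\ln p$ cannot be improved uniformly in $(A,B)$.

\section{Conclusions}

With exact full-information measurements, learning the $H_\infty$ control of a stabilizable and accessible It\^o system costs a worst-case factor $\frac1\pi\ln p+O(1)$. The upper bound does not depend on the state dimension or on the size of the unknown matrices. The loss is already present when only the disturbance matrix is unknown, because the disturbance can reveal its channels one at a time. For a known noise-free pair $(A,B)$, the same order is attained from the state alone. The exact value of $\rho_p$ remains open, as do the effects of sampled or noisy data and of an unmeasured Brownian motion.

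\appendix
\section{Proof of Lemma~\ref{le:exc}}

Put $\bar A=A-BK$. Accessibility is unchanged when $A$ is replaced by $\bar A$. Let $\Phi$ solve $\dd\Phi=\bar A\Phi\,\dd t+A_1\Phi\,\dd W$ with $\Phi(0)=I$, and put $\Psi(s,r)=\Phi(s)\Phi(r)^{-1}B$.

\emph{Step 1. Almost surely, for every rational $r\ge0$ and every $\delta>0$, the columns of $\Psi(s,r)$, $r\le s\le r+\delta$, span $\R^n$.}

Fix $r$. These spans decrease as $\delta\downarrow0$, so they equal one subspace $\mathcal O$ for all small $\delta$. By Blumenthal's zero-one law, $\mathcal O$ is deterministic. The first time $\sigma$ at which a column of $\Psi(\cdot,r)$ leaves $\mathcal O$ satisfies $\sigma>r$ almost surely.

For $\alpha\perp\mathcal O$, the It\^o process $\alpha^\top\Psi(\cdot,r)$ vanishes on $[r,\sigma)$. So do its coefficients $\alpha^\top\bar A\Psi$ and $\alpha^\top A_1\Psi$. Thus $\mathcal O$ is invariant under $\bar A$ and $A_1$. It contains $\Ran B$, so $\mathcal O=\R^n$.

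From now on, fix a path of $W$ with this property and with $\tau<\infty$. This fixes $v$, $w^0$, $a$ and $\tau$, and leaves the law of the seed unchanged. Fix $t>\tau$. The exploration adds to the state the term
\[
x^e(s)=\int_0^s\Psi(s,r)e(r)\,\dd r ,
\]
and it adds to $\alpha^\top x+\beta^\top u$ the term
\[
\Lambda_{\alpha,\beta}e=(\alpha-K^\top\beta)^\top x^e+\beta^\top e\in L^2(0,t).
\]

\emph{Step 2. For $(\alpha,\beta)\ne0$, the map $\Lambda_{\alpha,\beta}$ has infinite rank on the span of the basis functions in \eqref{dither}.}

Restrict both input and output to an interval $J_l\subset[0,t]$. If $\beta\ne0$, the restricted map is multiplication by $\beta^\top$ plus a compact operator, so it is nonzero. If $\beta=0$, it has the continuous kernel $\alpha^\top\Psi(s,r)$, which is nonzero by Step 1.

Hence some basis function on $J_l$ has an output that is nonzero on $J_l$. That output vanishes before $J_l$. Outputs chosen in this way for different $l$ are linearly independent, as one sees on the earliest interval involved. The amplitudes $a(\tau+2^{-l})$ are positive, so the claim follows.

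\emph{Step 3. Failure of \eqref{rank} has probability zero.}

Rank is lower semicontinuous, and the unit sphere is compact. So there is a finite set of seed coordinates, forming a vector $\omega\in\R^L$, on which $\Lambda_{\alpha,\beta}$ has rank at least $2(n+m)+p$ for every unit vector $(\alpha,\beta)$.

Freeze the other coordinates. Let $\mathcal V\subset L^2(0,t)$ be spanned by the components of $v$ and by those of $(x,u)$ at $\omega=0$. Then $\dim\mathcal V\le n+m+p$. If \eqref{rank} fails, then $\Lambda_{\alpha,\beta}\omega\in\mathcal V$ for some unit vector $(\alpha,\beta)$.

For each $(\alpha,\beta)$, this condition confines $\omega$ to a subspace of codimension at least $n+m$. Jointly in $(\alpha,\beta)$ and $\omega$, it is a finite system of bilinear equations. The set of solutions is therefore semialgebraic, of dimension at most
\[
(n+m-1)+L-(n+m)=L-1 .
\]
Its projection to $\R^L$ has Lebesgue measure zero. Apply Fubini's theorem, take $t=\tau+1/j$ for $j\ge1$, and use the monotonicity of \eqref{rank} in $t$. \qed

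\section{Proof of Theorem~\ref{th:unm}}

As before, we may take $x_0=0$. We may also assume $\gamma:=\gamma^*(E)>0$, since otherwise $E=0$. There are at most $p$ stages, and $r\le p$ in each. Fix a stage $\mathcal I$ and put $\mu=\gamma\|\one_{\mathcal I}v\|$. Let $L$ be the index of its last phase.

\emph{Step 1. The energy of the stage.} The first-order condition for $S_0$ is $\tr(S_0^\dagger S)\le r$ for every competing $S$. By homogeneity, and since $ff^\top\preceq|v|^2EE^\top$,
\[
f^\top S_0^\dagger f\le r\,g(ff^\top)\le r\gamma^2|v|^2 .
\]
Integrating over the stage gives
\begin{equation}\label{energy}
2^L/r\le\mu^2 .
\end{equation}

\emph{Step 2. The errors within segments.} Let $\Pi$ be the orthogonal projector onto $\{v:Ev\in D\}$, and put $S=\gamma^{-2}E\Pi E^\top$. Then $\Ran S=D$ and $g(S)\le1$. On the stage, $f^\top S^\dagger f\le\gamma^2|v|^2$.

In the coordinates of the stage, put $M_*=2(S+I)^{-1}$. By convexity of $g$, $M_*\in\mathcal M$. Also $f^\top M_*f\le2\gamma^2|v|^2$.

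Consider phase $l$, with segments $J_j$ and matrices $M_j$. Put $\Sigma_j=\int_{J_j}ff^\top\dd t$ and $\eta=2/(r\delta_l)$. There are at most $r^3$ segments, and $\|\Sigma_j\|_F\le\tr\Sigma_j\le\delta_l$. Projection onto $\mathcal M$ does not increase the distance to $M_*$, so
\[
2\eta\tr\big((M_j-M_*)\Sigma_j\big)\le\|M_j-M_*\|_F^2-\|M_{j+1}-M_*\|_F^2+\eta^2\delta_l^2 .
\]
Since $\|I-M_*\|_F^2\le4r$, summation gives
\[
\sum_j\tr\big((M_j-M_*)\Sigma_j\big)\le\frac{2r}\eta+\frac{\eta r^3\delta_l^2}2=\frac{2^{l+1}}r .
\]
Sum over $l\le L$ and use \eqref{energy}. This yields $\int_{\mathcal I}f^\top Mf\,\dd t\le2\mu^2+4\mu^2$. By Lemma~\ref{le:two}(i) with $S=\frac12M^{-1}$,
\begin{equation}\label{diag}
\sum_{J\subset\mathcal I}\big\|\one_J(w+\mathscr F\one_Jf)\big\|^2\le12\mu^2 ,
\end{equation}
where $J$ runs over the segments of the stage.

\emph{Step 3. The effect on earlier times.} For a segment $J$, put $y_J=\one_{[0,\inf J]}\mathscr F\one_Jf$. Let $q=\lceil\log_2r\rceil$.

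The phases $L-q,\dots,L$ contain at most $(q+1)r^3\le p^4$ segments. By Lemma~\ref{le:two}(ii), the sum of their $y_J$ has norm at most $\ell_{p^4}\mu$.

For an earlier phase $l$, apply the same lemma with the disturbance matrix $S_0^{1/2}$. Its model-based level is at most one, and it produces $f$ on that phase from a disturbance of energy $2^l$. So the sum of $y_J$ over the phase has norm at most $\ell_{p^3}2^{l/2}$. By \eqref{energy},
\[
\sum_{l<L-q}2^{l/2}=(1+\sqrt2)\,2^{(L-q)/2}\le(1+\sqrt2)\mu .
\]
Consequently,
\begin{equation}\label{upper}
\Big\|\one_{\mathcal I}\sum_{J\subset\mathcal I}y_J\Big\|\le\big(\ell_{p^4}+(1+\sqrt2)\ell_{p^3}\big)\mu .
\end{equation}

\emph{Step 4. Summing over stages.} By Lemma~\ref{le:split},
\[
\one_{\mathcal I}(w+\mathscr F\one_{\mathcal I}f)=\sum_{J\subset\mathcal I}\one_J(w+\mathscr F\one_Jf)+\one_{\mathcal I}\sum_{J\subset\mathcal I}y_J ,
\]
and both series converge in $L^2$ by Steps 2 and 3. Now use \eqref{dec} with the stages in place of the $I_k$. Its first sum has disjointly supported terms, which are bounded by \eqref{diag} and \eqref{upper}. Its second sum is bounded by Lemma~\ref{le:two}(ii). Hence
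\[
\|w+\mathscr Ff\|\le\big(\sqrt{12}+\ell_{p^4}+(1+\sqrt2)\ell_{p^3}+\ell_p\big)\gamma\|v\|\le(9.4+3.9\ln p)\,\gamma\|v\| ,
\]
where the last step uses \eqref{ell}. Combining this with $\|\mathscr Jf\|\le\gamma\|v\|$ in \eqref{split} proves the theorem. \qed

\end{document}
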